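# The Sample Complexity of Approximating the Distance to Monotonicity and k-Modality

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-valued sequence of length $n$ can be tested for monotonicity from about $\sqrt n$ random samples. Ron and Rosin showed that about $\sqrt{kn}$ samples suffice for testing $k$-modality, even when the samples come from an unknown distribution. We ask how many samples are needed to find out *how far* a sequence is from these properties.

We answer this question for every fixed additive error $0<\epsilon<1/2$, both for monotonicity and for $k$-modality with $k\le n^{0.99}$. In the distribution-free model the sample complexity is $\Theta(n/\log n)$. Under the uniform distribution it is $n/2^{\Theta(\log^{2/3}n)}$. In particular, the latter is the number of uniform samples needed to estimate the length of the longest increasing subsequence to within $\epsilon n$. The hidden constants depend only on $\epsilon$. To our knowledge, no $o(n)$ upper bound was known in either model.

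**Keywords and phrases** Sample-based property testing, Distribution-free property testing, Distance approximation, Longest increasing subsequence, k-modality

## 1 Introduction

Monotonicity of sequences is one of the oldest problems in property testing [12]. It was also among the first for which testing was strengthened to *distance approximation* [22, 1], where the goal is to estimate how much of the sequence must be changed. With adaptive queries, this can be done to within any constant additive error in polylogarithmic time [24]. Much less is known when the algorithm cannot choose which entries it sees.

In this work the algorithm receives pairs $(u,\sigma_u)$, where $\sigma=\sigma_1,\dots,\sigma_n$ is a sequence over $\mathbb R$ and the indices $u$ are drawn independently from a distribution $p$ over $[n]$. The distribution is either uniform, or arbitrary and unknown (the *distribution-free* case). The distance of $\sigma$ to a property is the least weight, according to $p$, of a set of entries whose modification gives $\sigma$ the property.

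We consider monotonicity (being non-decreasing) and $k$-modality. A sequence is *$k$-modal* if it changes direction at most $k$ times. Equivalently, it is a concatenation of $k+1$ possibly empty pieces that are alternately non-decreasing and non-increasing, starting with either direction.

Ron and Rosin [23] showed that $O(\sqrt{kn}\log k/\epsilon)$ samples distinguish, under any distribution, a $k$-modal sequence from one that is $\epsilon$-far from $k$-modal. Their tester looks for a violation of the property. It therefore gives the same answer on a sequence with one percent of noise as on a sequence with no trend at all. This leads to the following question:

> How many samples are needed to estimate the distance of a sequence to monotonicity, or to $k$-modality, to within an additive error of $\epsilon$? Do $o(n)$ samples suffice?

Neither of the two generic approaches helps. Learning a monotone real-valued sequence takes $\Omega(n)$ samples. Measuring the distance of the sample itself fails as well: the sequence $2,1,4,3,\dots$ has distance $1/2$ to monotonicity, but a uniform sample of size $o(n)$ from it is almost monotone.

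### 1.1 Our results

In all three theorems $\epsilon$ is fixed, $n$ is sufficiently large, and the hidden constants depend only on $\epsilon$. Our first result is that a sublinear sample suffices under every distribution.

▶ **Theorem 1.1.** *For every fixed $\epsilon>0$, the distance to monotonicity can be approximated to within $\epsilon$ in the distribution-free model using $O(n/\log n)$ samples. The same holds for $k$-modality, for every $k\le n^{0.99}$.*

A short reduction from support-size estimation shows that this is optimal.

▶ **Theorem 1.2.** *For every fixed $0<\epsilon<1/2$, approximating the distance to monotonicity to within $\epsilon$ in the distribution-free model requires $\Omega(n/\log n)$ samples. The same holds for $k$-modality, for every $k\le n^{0.99}$.*

Under the uniform distribution, the saving is larger than any power of $\log n$ and smaller than any power of $n$.

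▶ **Theorem 1.3.** *For every fixed $0<\epsilon<1/2$, the sample complexity of approximating the distance to monotonicity to within $\epsilon$ under the uniform distribution is*
$$n\big/2^{\Theta(\log^{2/3}n)}.$$
*The same holds for $k$-modality, for every $k\le n^{0.99}$.*

For testing monotonicity with fixed $\epsilon$, both models have complexity $\Theta(\sqrt n)$ [13, 15, 23]. Our theorems show that distance approximation is almost quadratically harder, and that it separates the two models. The lower bounds already hold for distinguishing distance at most $0.01$ from distance at least $0.99$.

We count only samples and make no claim about running time. The constants in our upper bounds grow at least exponentially with $1/\epsilon$, and we have not optimized them.

### 1.2 Techniques

**The lower bounds.** In the uniform case we cut $[n]$ into blocks of length $2^h$ and order each block according to $i\mapsto i\oplus x$, for a hidden $x\in\{0,1\}^h$. The longest increasing subsequence then occupies a $2^{-|x|}$ fraction of the block, and $j$ samples from the block reveal at most $j-1$ bits of $x$.

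Since the OR function has approximate degree $\Theta(\sqrt h)$, we can draw $x$ so that nothing is learned until some block receives $\Omega(\sqrt h)$ samples. With $n/4^h$ samples, a given block receives that many with probability $2^{-\Omega(h^{3/2})}$. Setting $h^{3/2}\approx\log n$ gives the exponent $2/3$.

**The upper bound for the distribution-free case.** We approximate the weight of the heaviest non-decreasing subsequence by a polynomial in $p$ of degree at most $\log n$, and estimate this polynomial without bias. The main task is to construct the polynomial, since we start from a global optimum that may depend on all distance scales at once.

We give each inversion a weight inversely proportional to its length, where length is measured both along the indices and along the values. Two structural claims make this weighting useful. First, the entries of a monotone subsequence have bounded average weighted degree, so entries of large degree may be suppressed. Second, a set that spans little weight is nearly monotone.

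Together these claims reduce the problem to a fractional matching problem with essentially bounded degrees. The value of that problem is close to a fixed linear combination of constantly many tree counts. Only the edge weights and the suppression require high degree, and their degrees form a geometric series over the scales.

**The upper bound for the uniform case.** With $n/2^h$ samples, there are $O(h)$ scales that are too small to observe directly. To match the lower bound we must handle them all with total degree $O(\sqrt h)$, and measuring lengths along the values is too expensive.

Instead, we weight an inversion by how much the density of inversions around its endpoints fluctuates from scale to scale. The fluctuation at one scale is a quadratic polynomial. We prove analogues of both structural claims for this weighting, using Fourier analysis. Suppressing the entries whose total fluctuation over $O(h)$ scales is large then takes a Chebyshev polynomial of degree $O(\sqrt h)$.

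### 1.3 Related results

Distance approximation was introduced by Parnas, Ron and Rubinfeld [22]. They and Ailon et al. [1] approximate the distance to monotonicity to within a factor of about $2$ using queries. Saks and Seshadhri [24] obtain any constant additive error with adaptive queries. For multiplicative approximation of the longest increasing subsequence, see [2].

Closest to Theorem 1.3 is the work of Newman and Varma [20]. They show that $\tilde O(r/\epsilon^3)$ uniform samples suffice when the sequence has at most $r$ distinct values, which gives no saving for general sequences. They also prove that $\log^{\Omega(\log(1/\epsilon))}n$ non-adaptive queries are necessary. Their hard instances, which build on [3], swap halves of blocks at hidden scales, and ours belong to the same family.

Cohen Sidon and Ron [10] study distance approximation in our two models for subsequence-freeness, where the sample complexity does not depend on $n$. The same is true of the Boolean versions of $k$-modality [8, 5]. Blais, Ferreira Pinto and Harms [4] obtain distribution-free lower bounds by reduction from support-size estimation [25, 26], and Theorem 1.2 follows their approach.

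Our upper bounds draw on several ideas from elsewhere. Unbiased estimation of a polynomial approximation is the standard method for quantities such as entropy and support size [17, 26], and Kong and Valiant [18] apply it to a spectral quantity. The passage from monotone subsequences to bipartite matchings is Fulkerson's [14]. The recursion in Lemma 3.2 is a mean-field version of the monomer–dimer recursion [16, 7]. The inversion densities of Section 5 go back to [12, 22, 1]. Finally, the weighting of Section 4 is a discrete relative of the conical energies used in geometric measure theory to find large pieces of Lipschitz graphs [19, 9, 11].

### 1.4 Organization

Section 2 contains preliminaries, and Section 3 develops the tools shared by the two upper bounds. The upper bounds for monotonicity are proved in Section 4 (distribution-free) and Section 5 (uniform). Appendix A lists standard facts, Appendix B extends the upper bounds to $k$-modality, and Appendix C proves the lower bounds.

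## 2 Preliminaries: sequences, chains and distance approximation

Logarithms are in base 2, and "with high probability" means with probability $1-o(1)$. For weights $q:[n]\to[0,1]$ and a set $A$, let $q(A)=\sum_{u\in A}q_u$. Indices with $p_u=0$ affect neither the sample nor the distance, and we ignore them.

▶ **Definition 2.1.** *An algorithm* approximates the distance to a property to within $\epsilon$ *if, given $n$, $\epsilon$ and independent samples $(u,\sigma_u)$ with $u$ drawn from $p$, its output is within $\epsilon$ of the distance with probability at least $2/3$. This must hold for every $\sigma\in\mathbb R^n$ and, in the distribution-free model, for every $p$.*

A pair $u<v$ is an *inversion* if $\sigma_u>\sigma_v$. In that case we write both $u\sim v$ and $v\sim u$. Inversions are transitive: if $u<v<z$, $u\sim v$ and $v\sim z$, then $u\sim z$.

A *chain* is a set of indices that contains no inversion, and $\mathrm{lis}(q)$ is the maximum of $q(\Gamma)$ over chains $\Gamma$. Any chain can be completed to a monotone sequence by repeating values. Hence the distance of $\sigma$ to monotonicity is $1-\mathrm{lis}(p)$.

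Write $u\prec v$ if $(\sigma_u,u)$ precedes $(\sigma_v,v)$ lexicographically. Then $u\sim v$ exactly when the orders $<$ and $\prec$ disagree on $u,v$. Let $X_{uv}$ be the set of indices between $u$ and $v$ in the order $<$, and let $Y_{uv}$ be the set of indices between them in the order $\prec$. Both sets include $u$ and $v$.

▶ **Observation 2.2.** *If $u\sim v$, then every $z\in X_{uv}\cup Y_{uv}$ satisfies $z\sim u$ or $z\sim v$.*

This is clear for $z\in\{u,v\}$. Any other $z$ that is inverted with neither compares to $u$ and to $v$ in the same way in both orders. As it lies between them in one order, the two orders would agree on $u,v$.

We repeatedly use the Fejér polynomials $\phi_d$ of Fact A.2. The polynomial $\phi_d$ has degree less than $d$, its coefficients have total absolute value at most $6^d$, and
$$\max\{0,\,1-d^2z/3\}\le\phi_d(z)\le\min\{1,\,1/(d^2z)\}\qquad\text{for }z\in[0,1].\tag{1}$$

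## 3 Definitions and lemmas for both upper bounds

### 3.1 From weighted inversions to a polynomial

▶ **Definition 3.1.** *Let $K:[n]^2\to[0,\infty)$ be symmetric and vanish unless $u\sim v$, and let $w:[n]\to[0,1]$. Put $q_u=p_uw(u)$ and $\deg(u)=\sum_vK(u,v)q_v$. For $\epsilon,\delta\in(0,1)$ and $B\ge1$, the pair $(K,w)$ is* $(\epsilon,\delta,B)$-good *if the following hold.*

- **(K1)** $\mathrm{lis}(q)\ge\mathrm{lis}(p)-\epsilon$.
- **(K2)** *Every set $A$ with $\sum_{u,v\in A}K(u,v)q_uq_v\le\delta$ satisfies $q(A)\le\mathrm{lis}(p)+\epsilon$.*
- **(K3)** *$\sum_uq_u\deg(u)^j\le j!\,B^j$ for every integer $j\ge1$.*

Given such a pair, define two operators on functions $f:[n]\to\mathbb R$:
$$\mathcal K^+f(u)=\sum_{v>u}K(u,v)q_vf(v),\qquad \mathcal K^-f(u)=\sum_{v<u}K(u,v)q_vf(v).$$
Define functions $m_j^\pm$ and numbers $\mu_j$ by
$$m_0^\pm=1,\qquad m_{j+1}^\pm=\sum_{i=0}^jm_i^\pm\cdot\mathcal K^\pm m_{j-i}^\mp,\qquad\mu_j=\sum_uq_um_j^+(u).\tag{2}$$

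▶ **Lemma 3.2.** *There are $J\ge 1$ and reals $\alpha_0,\dots,\alpha_J$, depending only on $\epsilon,\delta,B$, such that every $(\epsilon,\delta,B)$-good pair satisfies $\left|\mathrm{lis}(p)-\sum_{j\le J}\alpha_j\mu_j\right|\le3\epsilon$.*

**Proof.** Let $t=2+\lceil4/\epsilon\rceil$, $\tau=\min\{\delta/2,\ \epsilon/(2B+4)\}$ and $T=\tau^{-t}$. We define a quantity $Z$, show that it is close to $\mathrm{lis}(p)$, and then approximate it using the $\mu_j$.

*Stage I: a fractional matching.* Consider an infinite rooted tree whose nodes carry labels in $[n]\times\{+,-\}$. A node labeled $(u,+)$ has a child labeled $(v,-)$ for each $v>u$. A node labeled $(u,-)$ has a child labeled $(v,+)$ for each $v<u$. In both cases the edge has weight $\sqrt{K(u,v)q_v}$.

If the root is labeled $(u,\pm)$, then the closed walks of length $2j$ from the root have total weight $m_j^\pm(u)$. Indeed, splitting a walk at its first return to the root gives (2).

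The weighted adjacency operator of the tree is bounded and self-adjoint. The spectral measure of its square at the root is therefore a compactly supported probability measure $\nu_u^\pm$ on $[0,\infty)$ with moments $m_j^\pm(u)$. Put
$$a^\pm(u)=\int\frac{d\nu^\pm_u(x)}{1+Tx}\in(0,1].$$
Then $a^\pm=1-Ta^\pm\cdot\mathcal K^\pm a^\mp$. To see this, view $T$ as a variable. For small $T$ the identity follows from (2) by expanding in powers of $T$, and both sides are analytic in a neighborhood of $[0,\infty)$.

For $u<v$ let $y_{uv}=TK(u,v)q_uq_va^+(u)a^-(v)$, and let $y_{uv}=0$ otherwise. The identity says that
$$\sum_vy_{uv}=q_u(1-a^+(u)),\qquad\sum_uy_{uv}=q_v(1-a^-(v)).\tag{3}$$
Let $|y|\le1$ be the sum of all the $y_{uv}$, and let $Z=q([n])-|y|=\sum_uq_ua^+(u)$.

*Stage II: $Z\ge\mathrm{lis}(p)-\epsilon$.* Let $\Gamma$ be a chain. Let $U$ be the set of indices that are inverted with a later element of $\Gamma$, so that $U\cap\Gamma=\emptyset$. Let $V=[n]\setminus(\Gamma\cup U)$.

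If $u<v$ is an inversion and $v\in\Gamma\cup U$, then $u\in U$ by transitivity. So every inversion $u<v$ has $u\in U$ or $v\in V$. By (3), $|y|\le q(U)+q(V)$, that is, $Z\ge q(\Gamma)$. Now apply (K1).

*Stage III: $Z\le\mathrm{lis}(p)+2\epsilon$.* For $i\in[t-2]$ let
$$U_i=\{u:a^+(u)<\tau^i\},\qquad V_i=\{v:a^-(v)<\tau^{t-1-i}\},\qquad A_i=[n]\setminus(U_i\cup V_i).$$
If $u<v$ both lie in $A_i$, then $Ta^+(u)a^-(v)\ge1/\tau$, and so $K(u,v)q_uq_v\le\tau y_{uv}$. The sum in (K2) is thus at most $2\tau\le\delta$, which gives $q(A_i)\le\mathrm{lis}(p)+\epsilon$.

Since $a^+\le\tau$ on $U_i$ and $a^-\le\tau$ on $V_i$, Equation (3) gives
$$q(U_i)+q(V_i)\le|y|+y(U_i\times V_i)+2\tau.$$
Suppose that a pair $(u,v)$ lies in $U_i\times V_i$ for three values of $i$. Using the largest value for $u$ and the smallest for $v$, we get $a^+(u)a^-(v)<\tau^{t+1}$, and so $y_{uv}\le\tau K(u,v)q_uq_v$. By (K3), such pairs have total $y$-weight at most $\tau B$. Hence some $i$ satisfies $y(U_i\times V_i)\le\tau B+2/(t-2)$. For this $i$,
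$$Z\le q(A_i)+\tau(B+2)+\frac2{t-2}\le\mathrm{lis}(p)+2\epsilon.$$

*Stage IV: polynomial approximation.* The measure $\nu=\sum_uq_u\nu_u^+$ has mass at most 1 and moments $\mu_j$, and $Z=\int(1+Tx)^{-1}d\nu(x)$.

We first bound the moments. Unrolling (2) and dropping the order constraints shows that $\mu_j$ is at most the sum, over the $\binom{2j}{j}/(j+1)$ rooted plane trees with $j$ edges, of
$$\sum_{z}\ \prod_{\text{nodes }b}q_{z_b}\prod_{\text{edges }bb'}K(z_b,z_{b'}),$$
where $z$ ranges over the assignments of indices to nodes. Fix the node whose index has the largest degree, and fix that index $u$. Summing over the other nodes from the leaves inward contributes a factor of at most $\deg(u)$ each. By (K3), for $j\ge 1$,
$$\mu_j\le\binom{2j}j\sum_uq_u\deg(u)^j\le(4Bj)^j.$$

Let $J=\lceil120TB/\epsilon\rceil$ and $N=\epsilon J^2/2$, and write $\bar x=1+Tx$. Since $\phi_J(0)=1$, the function $(1-\phi_J(\bar x/N))/\bar x$ is a polynomial $\sum_{j\le J}\alpha_jx^j$. It differs from $1/\bar x$ by $|\phi_J(\bar x/N)|/\bar x$.

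For $1\le\bar x\le N$, this difference is at most $N/J^2=\epsilon/2$ by (1). For $\bar x>N$ it is at most $(6\bar x/N)^J$. By Minkowski's inequality, $\int\bar x^Jd\nu\le(1+4TBJ)^J\le(5TBJ)^J$. Therefore
$$\Big|Z-\sum_{j\le J}\alpha_j\mu_j\Big|\le\frac\epsilon2+\Big(\frac{60TB}{\epsilon J}\Big)^J\le\frac\epsilon2+2^{-J}\le\epsilon.\qquad◀$$

### 3.2 Estimating the polynomial

Our algorithms first draw preliminary samples, which we regard as fixed in this subsection. A function of indices $z_0,\dots,z_m$ is *observable* if the algorithm can evaluate it from the pairs $(z_i,\sigma_{z_i})$ and the preliminary samples. Expectations over indices are with respect to independent draws from $p$.

▶ **Definition 3.3.** *Fix $\Lambda>0$. A symmetric function $\lambda:[n]^2\to[0,1/\Lambda]$ is* light *if $\mathbb E_v\lambda(u,v)\le1$ for every $u$.*

*A* monomial of degree $m$ *is a function $u\mapsto\mathbb E_{z_1,\dots,z_m}H(u,z_1,\dots,z_m)$, where $H$ is observable and*
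$$|H(z_0,\dots,z_m)|\le\prod_{ab\in\mathcal T}\lambda_{ab}(z_a,z_b)$$
*for some tree $\mathcal T$ on $\{0,\dots,m\}$ and some light functions $\lambda_{ab}$. The light functions need not be observable.*

*A function has* size $(D,M)$ *if it is a linear combination of monomials of degree at most $D$, with known coefficients of total absolute value at most $M$. An operator has* cost $(D,M)$ *if it maps every function of size $(D',M')$ to one of size $(D+D',MM')$.*

We use three simple rules. An observable function bounded by $M$ in absolute value has size $(0,M)$. Multiplication by a function of size $(D,M)$ has cost $(D,M)$, since trees can be glued at node $0$. Finally, if $g$ is observable and $|g|$ is bounded by a light function, then $f\mapsto\mathbb E_v[g(\cdot,v)f(v)]$ has cost $(1,1)$.

▶ **Lemma 3.4.** *Let $(K,w)$ be $(\epsilon,\delta,B)$-good, where $\delta$ and $B$ depend only on $\epsilon$, and let $J$ be as in Lemma 3.2. Suppose that $w$ has size $(D,M)$ and that $\mathcal K^\pm$ have cost $(D,M)$, where $M\ge1$. Let $\bar D=(J+1)D+1$. Then from $\mathrm{Poi}(s)$ fresh samples one can compute an estimate whose mean is within $3\epsilon$ of $\mathrm{lis}(p)$ and whose variance is at most*
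$$O_\epsilon\big(M^{2J+2}\big)\cdot\Lambda\sum_{j=1}^{\bar D}\frac1{j!}\Big(\frac{\bar D^2}{s\Lambda}\Big)^j.\tag{4}$$

**Proof.** By induction on (2), $m_j^\pm$ has size $(jD,\mathrm{Cat}_jM^j)$, where $\mathrm{Cat}_j$ is the Catalan number. Since $\mu_j=\mathbb E_u[w(u)m_j^+(u)]$, the sum $\sum_j\alpha_j\mu_j$ is a linear combination of expectations $\mathbb EH$, with coefficients of total absolute value $O_\epsilon(M^{J+1})$. Each $H$ is as in Definition 3.3 and has $m\le\bar D$ arguments. By the triangle inequality for standard deviations, it suffices to treat one such $H$.

Let $\hat H$ be $s^{-m}$ times the sum of $H$ over all $m$-tuples of distinct draws. The expected number of $i$-tuples of distinct draws is $s^i$, so $\mathbb E\hat H=\mathbb EH$.

In $\mathbb E\hat H^2$, classify the pairs of tuples by which positions hold the same draw. Disjoint pairs contribute exactly $(\mathbb EH)^2$. There are $\binom mj^2j!\le m^{2j}/j!$ patterns with $j\ge1$ shared draws. Each contributes $s^{-j}\mathbb E[H_1H_2]$, where $H_1$ and $H_2$ are the conditional expectations of the two copies of $H$ given the shared draws.

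Integrating from the leaves inward gives $\mathbb E|H_2|\le1$. To bound $H_1$, root the tree at a shared position. Bound the parent edge of each of the other $j-1$ shared positions by $1/\Lambda$, and integrate out the unshared positions from the leaves inward. This gives $|H_1|\le\Lambda^{1-j}$. Summing over the patterns proves (4). ◀

If (4) is $o(1)$, then by Chebyshev's inequality the estimate is within $4\epsilon$ of $\mathrm{lis}(p)$ with high probability. The Poisson sample has size at most $2s$ with high probability. Since $\epsilon$ can be rescaled, each upper bound reduces to constructing a good pair for which (4) is $o(1)$. We assume $\epsilon<1$ from now on.

## 4 The upper bound for the distribution-free case

In this section we prove Theorem 1.1 for monotonicity. Let $S_{uv}=X_{uv}\cup Y_{uv}$, and define the *length* of a pair to be $\Delta(u,v)=p(S_{uv})$.

For every $u$ and $r$, considering the farthest qualifying $v$ on each side of $u$ shows that
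$$p\{v:p(X_{uv})\le r\}\le2r\qquad\text{and}\qquad p\{v:p(Y_{uv})\le r\}\le2r.\tag{5}$$

### 4.1 Structural claims

The two claims below concern the weighting $1/\Delta$. They will give (K1) and (K2), respectively.

▷ **Claim 4.1.** Every chain $\Gamma$ satisfies $\sum_{u\in\Gamma}\sum_{v\sim u}p_up_v/\Delta(u,v)\le1$.

**Proof.** Fix $v$, and let $\Gamma_v=\{u\in\Gamma:u\sim v\}$. By transitivity, $\Gamma_v$ lies entirely on one side of $v$, say on the right.

Let $u,z\in\Gamma_v$. If $z\le u$, then $z\in X_{uv}$. If $z>u$, then $u\prec z\prec v$, so $z\in Y_{uv}$. Thus $\Delta(u,v)\ge p(\Gamma_v)$ for every $u\in\Gamma_v$, and $\sum_{u\in\Gamma_v}p_u/\Delta(u,v)\le1$. Multiply by $p_v$ and sum over $v$. ◁

▷ **Claim 4.2.** Let $0\le q\le p$. Suppose that every $u\in A$ satisfies $\sum_{v\in A,\,v\sim u}q_v/\Delta(u,v)\le\eta$. Then $A$ contains a chain $\Gamma$ with $q(\Gamma)\ge q(A)-8\eta$.

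**Proof.** We delete elements of $A$ until no inversion remains. In each step, choose a remaining inversion $u\sim v$ and a set $I\in\{X_{uv},Y_{uv}\}$ so that $p(I)$ is as large as possible. Delete all remaining elements of $I$.

By Observation 2.2, each deleted element is inverted with $u$ or with $v$. By maximality, that inversion has length at most $2p(I)$. Applying the hypothesis to $u$ and to $v$, we see that the step deletes $q$-weight at most $4\eta\,p(I)$.

The chosen sets of the form $X_{uv}$ are pairwise disjoint. Indeed, the endpoints of a later set lie outside every earlier one. So if a later set met an earlier one, it would strictly contain it, contradicting maximality at the earlier step. The same holds for the sets $Y_{uv}$. The values $p(I)$ therefore sum to at most 2. ◁

### 4.2 Probabilistic claims – constructing a good pair

Let $\eta=\epsilon/10$ and $\theta=\epsilon/7$. For a constant $C=C(\epsilon)$ to be chosen in Section 4.3, let
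$$s=\lceil Cn/\log n\rceil,\qquad\Lambda=100\log n/s.$$
We use the sample to estimate $1/\Delta$ on long inversions, and we replace it by a polynomial on short ones.

Draw a first preliminary sample of size $s$, and let $\hat\Delta(u,v)$ be the fraction of it that falls in $S_{uv}$. This function is observable. By Fact A.1 and a union bound, with high probability $|\hat\Delta-\Delta|\le\max\{\Delta/2,\Lambda/4\}$ for all pairs. We condition on this event.

Call an inversion *short* if $\hat\Delta\le\Lambda/2$, and *long* otherwise. Short inversions satisfy $\Delta\le\Lambda$, and long ones satisfy $\Delta/2\le\hat\Delta\le2\Delta$.

Let $r_i=\Lambda/4^i$, and let $i_0$ be the least $i$ with $r_i\le\eta/n$. Define
$$K_{\rm long}=\frac1{\hat\Delta}\ \text{ on long inversions},\qquad K_i=\frac{\phi_{2^i}(\Delta/\Lambda)^2}{r_i}\ \text{ on short inversions}\quad(0\le i\le i_0),$$
with value zero elsewhere. Let $K=K_{\rm long}+\sum_iK_i$. Put $\psi(u)=\mathbb E_vK(u,v)$, and define $\psi_i$ and $\psi_{\rm long}$ in the same way.

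▷ **Claim 4.3.** Every inversion satisfies $K\le3/\Delta$, and every inversion with $\Delta\ge\eta/n$ satisfies $K\ge1/(9\Delta)$. Moreover, $\psi_i\le4$ and $\psi_{\rm long}=O(\log n)$.

**Proof.** The bounds on $K$ are immediate for long inversions. For short ones, (1) gives $K_i\le\min\{1/r_i,\ r_i/\Delta^2\}$, and these terms sum to at most $8/(3\Delta)$. If $\eta/n\le\Delta\le\Lambda$, then some $i\le i_0$ has $\Delta\le r_i\le4\Delta$. For this $i$, (1) gives $K_i\ge(2/3)^2/(4\Delta)=1/(9\Delta)$.

By (5), $p\{v:\Delta(u,v)\le r\}\le\min\{2r,1\}$. Hence
$$\psi_i(u)\le\int_{r_i}^\infty 2r\cdot\frac{2r_i}{r^3}\,dr=4.$$
Similarly, since $K_{\rm long}\le2/\max\{\Lambda,\Delta\}$, we have $\psi_{\rm long}(u)\le\int_\Lambda^\infty\min\{2r,1\}\cdot2r^{-2}\,dr=O(\log n)$. ◁

Draw a second preliminary sample of size $s$, and let $\hat\psi(u)$ be the average of $K_{\rm long}(u,\cdot)$ over it. The terms lie in $[0,2/\Lambda]$. By Fact A.1, with high probability $|\hat\psi-\psi_{\rm long}|\le\max\{\psi_{\rm long}/2,1\}$ for all $u$. We condition on this event too, and define
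$$w(u)=e^{-\theta\hat\psi(u)}\prod_{i=0}^{i_0}\big(1-\theta\psi_i(u)\big).$$

▷ **Claim 4.4.** The pair $(K,w)$ is $(\epsilon,\ \eta^2/9,\ 4/\theta)$-good.

**Proof.** All the factors of $w$ lie in $[0,1]$, and so
$$1-\theta(2\psi+1)\le w\le e^{\theta-\theta\psi/2}.$$
By Claims 4.1 and 4.3, every chain satisfies $\sum_{u\in\Gamma}p_u\psi(u)\le3$. Thus $q(\Gamma)\ge p(\Gamma)-7\theta$, which is (K1).

Since $\deg\le\psi$, we have $w\deg^j\le e^\theta j!\,(2/\theta)^j\le j!\,(4/\theta)^j$ pointwise for $j\ge1$. This gives (K3).

For (K2), let $A$ satisfy its premise. Discard the indices with $p_u<\eta/n$, which have weight at most $\eta$. Also discard those with $\sum_{v\in A}K(u,v)q_v>\eta/9$, which have $q$-weight at most $\eta$ by Markov's inequality. By Claim 4.3, what remains satisfies the hypothesis of Claim 4.2. Hence $q(A)\le\mathrm{lis}(p)+10\eta$. ◁

### 4.3 Putting the pieces together

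**Proof of Theorem 1.1 for monotonicity.** The parameters in Claim 4.4, and hence $J$, do not depend on $C$. It remains to bound sizes and costs.

Let $\lambda(u,v)=1/(4\Lambda)$ if $\min\{p(X_{uv}),p(Y_{uv})\}\le\Lambda$, and let $\lambda(u,v)=0$ otherwise. By (5), $\lambda$ is light. If $u\sim v$ is short, then $\lambda(u,z)=1/(4\Lambda)$ for every $z\in S_{uv}$, including $z=v$. Therefore the operator that maps $f$ to
$$u\mapsto\mathbb E_{v,z_1,\dots,z_j}\Big[\frac{\mathbb 1[u\sim v\text{ is short}]}{4\Lambda}\prod_{a=1}^j\frac{\mathbb 1[z_a\in S_{uv}]}{4\Lambda}\,f(v)\Big]$$
has cost $(j+1,1)$.

Averaging over $z_1,\dots,z_j$ turns the product into $(\Delta/4\Lambda)^j$. Expanding $\phi_{2^i}^2$, we conclude that $f\mapsto\mathbb E_v[K_i(\cdot,v)f(v)]$ has cost $(2^{i+1},2^{O(2^i)})$. By Claim 4.3, $K_{\rm long}$ is $O(\log n)$ times a light function, so the corresponding operator has cost $(1,O(\log n))$. Restricting $v$ to one side of $u$ changes neither cost.

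The function $e^{-\theta\hat\psi}$ has size $(0,1)$, and $\sum_{i\le i_0}2^i<2^{i_0+1}$. It follows that Lemma 3.4 applies with
$$D=O(2^{i_0}),\qquad M=2^{O(2^{i_0})}\log n,$$
where the hidden constants are absolute.

Now $2^{i_0}\le2\sqrt{\Lambda n/\eta}\le20\log n/\sqrt{C\eta}$. Let $C$ be a sufficiently large multiple of $J^2/\eta$. Then for large $n$ we have $\bar D\le\log n$ and $M^{2J+2}\le n^{1/2}$. The variance (4) is at most
$$O_\epsilon(n^{1/2})\cdot\Lambda\, e^{(\log n)/100}=o(1).$$
The total number of samples is $O(s)=O(n/\log n)$. ◀

## 5 The upper bound under the uniform distribution

In this section $p_u=1/n$, and we prove the upper bound of Theorem 1.3 for monotonicity. For an integer $r\ge1$, define the right and left *inversion densities* of $u$ by
$$b_r^\pm(u)=\frac1r\,\big|\{x\in[n]:\ 0<\pm(x-u)\le r,\ x\sim u\}\big|.$$
For $\ell\ge0$, the *fluctuation* of $u$ at scale $\ell$ is
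$$\beta_\ell(u)=\sum_\pm\ 2^{-\ell}\sum_{2^\ell<r\le2^{\ell+1}}\big(b_r^\pm(u)-b_{2^\ell}^\pm(u)\big)^2\in[0,2].$$

For a finitely supported $f:\mathbb Z\to\mathbb R$, let $\mathsf A_rf(x)$ be the average of $f$ over $[x,x+r)$. The operator $\mathsf A_r$ has Fourier multiplier $\hat{\mathsf A}_r(\omega)=\frac1r\sum_{0\le j<r}e^{ij\omega}$, which satisfies
$$|\hat{\mathsf A}_r|\le\min\Big\{1,\frac2{r|1-e^{i\omega}|}\Big\},\qquad|\hat{\mathsf A}_r-1|\le r|1-e^{i\omega}|.\tag{6}$$

### 5.1 Structural claims

▷ **Claim 5.1.** If $2^\ell\le r\le2^{\ell+1}$, then $|b_r^\pm(u)-b_{2^\ell}^\pm(u)|\le2\beta_\ell(u)^{1/3}$.

**Proof.** Let $\gamma$ be the left-hand side, and assume that $\gamma>0$. In this range, changing $r$ by one changes $b_r^\pm(u)$ by at most $2^{-\ell}$. So every integer $r'\in[r-\gamma2^{\ell-1},r]$ exceeds $2^\ell$ and satisfies $|b_{r'}^\pm(u)-b_{2^\ell}^\pm(u)|\ge\gamma/2$. There are at least $\gamma2^{\ell-1}$ such integers, so $\beta_\ell(u)\ge\gamma^3/8$. ◁

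The next claim plays the role of Claim 4.1.

▷ **Claim 5.2.** Every chain $\Gamma$ satisfies $\sum_{u\in\Gamma}\sum_{\ell\ge0}\beta_\ell(u)\le232n$.

**Proof.** By symmetry, it suffices to bound the contribution of $b^+$ by $116n$. Let $\rho(x)$ be the largest value of $x-u$ over $u\in\Gamma$ with $u<x$ and $u\sim x$, or $0$ if there is no such $u$. Since $\Gamma$ is a chain, for $u\in\Gamma$ and $x>u$ we have $x\sim u$ if and only if $x-u\le\rho(x)$.

Write $R=2^\ell$, and let $g_\ell$ be the indicator of $\{x:\rho(x)\ge2R\}$. For $u\in\Gamma$ and $R\le r\le2R$,
$$0\le b_r^+(u)-\mathsf A_rg_\ell(u+1)\le E_\ell(u),\quad\text{where}\quad E_\ell(u)=\min\Big\{1,\frac{|\{x:0<x-u\le\rho(x)<2R\}|}R\Big\}.$$
Consequently,
$$\sum_{u\in\Gamma}\big(b_r^+(u)-b_R^+(u)\big)^2\le2\|(\mathsf A_r-\mathsf A_R)g_\ell\|_2^2+2\sum_uE_\ell(u).\tag{7}$$
For the last term, we have $\sum_\ell\sum_uE_\ell(u)\le\sum_x\sum_{\ell:\,2^{\ell+1}>\rho(x)}\rho(x)2^{-\ell}\le4n$.

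For the first term, let $z=R|1-e^{i\omega}|$, and let $\mathsf P_\ell$ be the operator with multiplier $1/(1+z^2)$. This multiplier is a power series in $\cos\omega$ with non-negative coefficients, so $\mathsf P_\ell$ has non-negative entries. By (6),
$$|\hat{\mathsf A}_r-\hat{\mathsf A}_R|^2\le16\min\{z,1/z\}^2\le54\Big(\frac1{1+z^2}-\frac1{1+4z^2}\Big).$$
By Plancherel's theorem, and since $0\le g_{\ell+1}\le g_\ell$,
$$\|(\mathsf A_r-\mathsf A_R)g_\ell\|_2^2\le54\langle g_\ell,(\mathsf P_\ell-\mathsf P_{\ell+1})g_\ell\rangle\le54\big(\langle g_\ell,\mathsf P_\ell g_\ell\rangle-\langle g_{\ell+1},\mathsf P_{\ell+1}g_{\ell+1}\rangle\big).$$
Summed over $\ell$, the right-hand side telescopes to at most $54\langle g_0,\mathsf P_0g_0\rangle\le54n$. Averaging (7) over $r$ and summing over $\ell$ gives at most $108n+8n$. ◁

We turn to the counterpart of Claim 4.2. From now on $\ell$ ranges over $0\le\ell\le\lceil2\log n\rceil$. For $u\sim v$ let
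$$K^*(u,v)=\sum_{\ell:\ 2^{\ell+1}>|u-v|}2^{-\ell}\big(\beta_\ell(u)+\beta_\ell(v)\big).$$

▷ **Claim 5.3.** For every $\eta\in(0,1)$ there is $\zeta\in(0,1)$ such that the following holds for large $n$. If every $u\in A$ satisfies $\sum_{v\in A,\,v\sim u}K^*(u,v)\le\zeta$, then $A$ contains a chain of size at least $|A|-4\eta n$.

**Proof.** Let $\xi=\eta^2/6$ and $t=\lceil88/(\eta\xi)^2\rceil$. Choose $\zeta$ so small that $24\big(24\cdot2^t\zeta/(\eta\xi)\big)^{1/3}\le\xi/4$.

*Stage I: a deletion process.* We delete elements of $A$ until no inversion remains. In step $j$, choose a remaining inversion whose indices are farthest apart. Let $r_j$ be their distance, let $I_j$ be the interval they span, and let $S_j$ be the set of remaining elements of $I_j$.

- If $|S_j|\le\eta|I_j|$, the step is *sparse*, and we delete $S_j$.
- Otherwise the step is *dense*, and we delete all remaining elements within distance $r_j$ of $I_j$.

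The distances $r_j$ are non-increasing, and the endpoints of a later interval lie outside the earlier intervals. So the intervals $I_j$ are disjoint, and the sparse steps delete at most $\eta n$ elements in total.

Let $S$ be the union of the sets $S_j$ over the dense steps. These steps delete at most $3|S|/\eta$ elements, so it suffices to prove that $|S|\le\eta^2n$. Below, $j$ and $j'$ denote dense steps.

*Stage II: each dense step has an inversion with stable densities.* By Observation 2.2, one endpoint of $I_j$ is inverted with at least $\eta r_j/2$ elements of $S_j$. Hence $S_j$ contains an inversion $u_j<v_j$ with $K^*(u_j,v_j)\le2\zeta/(\eta r_j)$.

Let $r=v_j-u_j$. At every scale with $2^{\ell+1}>r$, both $\beta_\ell(u_j)$ and $\beta_\ell(v_j)$ are at most $2^{\ell+1}\zeta/(\eta r_j)$. Also, Observation 2.2 gives $b_r^+(u_j)+b_r^-(v_j)\ge1$.

Let $\mathcal R_j$ consist of the $t$ smallest powers of two that are at least $24r_j/\xi$. They are all at most $24\cdot2^tr_j/\xi\le n^2$. For $R\in\mathcal R_j$, apply Claim 5.1 at each scale between $r$ and $R$ and sum the geometric series. Each of the two densities changes by at most $12(\zeta R/(\eta r_j))^{1/3}$. By the choice of $\zeta$,
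$$b_R^+(u_j)+b_R^-(v_j)\ge1-\xi/4\qquad\text{for all }R\in\mathcal R_j.\tag{8}$$

*Stage III: three disjoint sets.* Let
$$G=\bigcup_j\{x>u_j+r_j:\ x\sim u_j\},\qquad F=\bigcup_j\{x<v_j-r_j:\ x\sim v_j\}.$$
We show that $F$, $G$ and $S$ are pairwise disjoint.

Suppose that $x$ belongs to $G$ because of step $j$ and to $F$ because of step $j'$. By transitivity, $u_j\sim v_{j'}$, and their distance exceeds both $r_j$ and $r_{j'}$. Both were present at step $\min\{j,j'\}$, which contradicts the choice made in that step.

Suppose next that $x\in S_{j'}$ belongs to $G$ because of step $j$. If $j'\ge j$, then the inversion $u_j\sim x$ contradicts the choice made in step $j$. If $j'<j$, then this inversion was present at step $j'$, so $x-u_j\le r_{j'}$. But then $u_j$ was deleted in step $j'$, again a contradiction. The argument for $F\cap S$ is symmetric.

*Stage IV: counting.* Let $x\in S_j$ and $R\in\mathcal R_j$. Both $u_j$ and $v_j$ are within distance $r_j$ of $x$. So all but $3r_j$ of the indices counted by $b_R^+(u_j)$ lie in $G\cap[x,x+R)$. Likewise, all but $3r_j$ of those counted by $b_R^-(v_j)$ lie in $F\cap[x-R,x)$. Since $6r_j/R\le\xi/4$, Equation (8) gives
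$$\mathsf A_R\mathbb 1_G(x)+\mathsf A_R\mathbb 1_F(x-R)\ge1-\xi/2.$$
The left-hand side is at most $n/R$, so $R\le2n$. Using $\mathbb 1_G\le1-\mathbb 1_F-\mathbb 1_S$, we obtain
$$\mathsf A_R\mathbb 1_F(x-R)-\mathsf A_R\mathbb 1_F(x)\ge\mathsf A_R\mathbb 1_S(x)-\xi/2.\tag{9}$$

Call $x\in S$ *isolated* if $\mathsf A_R\mathbb 1_S(x)<\xi$ for some $R\le2n$. Scanning from left to right, we can cover the isolated elements by disjoint intervals of this kind inside $[1,3n]$. So there are at most $3\xi n$ isolated elements.

By (9), every other $x\in S$ contributes at least $t\xi^2/4$ to the sum
$$\sum_{x\in\mathbb Z}\ \sum_{R=1,2,4,\dots}\big(\mathsf A_R\mathbb 1_F(x-R)-\mathsf A_R\mathbb 1_F(x)\big)^2.$$
By (6), the multiplier of the operator at scale $R$ has modulus at most $\min\{z,4/z\}$, where $z=R|1-e^{i\omega}|$. The squares of these bounds sum to less than 11 over the powers of two. By Plancherel's theorem the displayed sum is at most $11n$. We conclude that $|S|\le3\xi n+44n/(t\xi^2)\le\eta^2n$. ◁

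### 5.2 Probabilistic claims – constructing a good pair

For a small constant $c=c(\epsilon)>0$, let $h=\lfloor c\log^{2/3}n\rfloor$ and $s=\lceil n/2^h\rceil$.

Draw a preliminary sample of size $s$. For $2^{4h}\le r\le4n^2$, estimate $b_r^\pm(u)$ by its empirical value, truncated to $[0,1]$. Before truncation this is an average of $s$ variables in $[0,n/r]$. By Fact A.1, the error exceeds $2^{-h}$ with probability at most $2\exp(-2^h/3)$. So with high probability all the errors are at most $2^{-h}$, and we condition on this event.

For $\ell\ge4h$, substitute these estimates into the definition of $\beta_\ell$ and add $8\cdot2^{-h}$. This gives an observable function $\tilde\beta_\ell$ with $\beta_\ell\le\tilde\beta_\ell\le\beta_\ell+16\cdot2^{-h}$. For $\ell<4h$, let $\tilde\beta_\ell=\beta_\ell$. For large $n$ we have $\sum_\ell\tilde\beta_\ell\le1+\sum_\ell\beta_\ell$.

Let $\Sigma_{\rm lo}=\sum_{\ell<4h}\tilde\beta_\ell\in[0,8h]$ and $\Sigma_{\rm hi}=\sum_{\ell\ge4h}\tilde\beta_\ell$. With $\theta=\epsilon/233$ and $d=\lceil\sqrt{8h}\rceil$, define
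$$w=\phi_d\big(\theta\Sigma_{\rm lo}/d^2\big)\cdot\mathbb 1[\Sigma_{\rm hi}\le1/\theta],\qquad\chi_\ell=w\tilde\beta_\ell.$$
For $u\sim v$, define
$$K(u,v)=n\sum_{\ell:\ 2^{\ell+1}>|u-v|}2^{-\ell}\big(\chi_\ell(u)+\chi_\ell(v)\big).$$

▷ **Claim 5.4.** Let $\eta=\epsilon/6$, and let $\zeta$ be as in Claim 5.3. The pair $(K,w)$ is $(\epsilon,\ \eta^4\zeta,\ 32/\theta)$-good.

**Proof.** By (1), we have $0\le w\le1$ and
$$1-w\le\theta\sum_\ell\tilde\beta_\ell,\qquad\sum_\ell\chi_\ell\le2/\theta.\tag{10}$$
The first inequality and Claim 5.2 give $q(\Gamma)\ge p(\Gamma)-233\theta$ for every chain $\Gamma$, which is (K1).

For (K2), let $A$ satisfy its premise. Discard the indices with $w<\eta$, which have $q$-weight at most $\eta$. The remaining inversions satisfy $K(u,v)q_uq_v\ge\eta^3K^*(u,v)/n$, so the sum of $K^*$ over the remaining ordered pairs is at most $\eta\zeta n$. After discarding at most $\eta n$ further indices, we may apply Claim 5.3. Hence $q(A)\le\mathrm{lis}(p)+6\eta$.

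For (K3), associate with each pair $(\ell,u)$ the *window* $\{v:|v-u|<2^{\ell+1}\}$, which has fewer than $4\cdot2^\ell$ elements. Let $\Psi(v)$ be the sum of $2^{-\ell}\chi_\ell(u)$ over the windows that contain $v$. By (10), $\deg(v)\le\Psi(v)+8/\theta$.

Fix a window $(\ell,u)$. Every window $(\ell',u')$ that meets it and has $\ell'\le\ell$ satisfies $|u-u'|<4\cdot2^\ell$. By (10), the values $\chi_{\ell'}(u')$ of these windows sum to at most $(16/\theta)2^\ell$.

Now expand $\sum_v\Psi(v)^j$ as a sum over $j$-tuples of windows. At the cost of a factor $j!$, we may assume that $\ell_1\ge\dots\ge\ell_j$. A tuple contributes only if each window meets the preceding one, and its windows have at most $4\cdot2^{\ell_j}$ common elements. Summing over the windows from the last to the first gives
$$\sum_v\Psi(v)^j\le j!\cdot4\,(16/\theta)^{j-1}\sum_{\ell,u}\chi_\ell(u)\le j!\,(16/\theta)^j\,n.$$
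Since $\deg^j\le2^{j-1}\big(\Psi^j+(8/\theta)^j\big)$ and $q_v\le1/n$, (K3) follows. ◁

### 5.3 Putting the pieces together

**Proof of Theorem 1.3, upper bound, for monotonicity.** The parameters in Claim 5.4, and hence $J$, do not depend on $c$. Take $\Lambda=1/n$. For every integer $r\ge 1$, the function $\frac n{2r}\mathbb 1[0<|u-v|\le r]$ is light. So $b_r^\pm$ has size $(1,2)$, and $\beta_\ell$ has size $(2,32)$. For $\ell\ge4h$, the function $\tilde\beta_\ell$ has size $(0,3)$.

It follows that $\theta\Sigma_{\rm lo}/d^2$ has size $(2,16)$. Since $\Sigma_{\rm hi}$ is observable, $w$ has size $(2d,96^d)$.

Each of $\mathcal K^\pm$ is a sum of $O(\log n)$ operators. Each of these is composed of multiplication by $w$, multiplication by some $\chi_\ell$, and an averaging operator of cost $(1,4)$. Lemma 3.4 therefore applies with
$$D=O(\sqrt h),\qquad M=2^{O(\sqrt h)}\log n.$$
Since $s\Lambda\ge2^{-h}$, the variance (4) is at most
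$$O_\epsilon(M^{2J+2})\cdot\frac1n\big(\bar D^22^h\big)^{\bar D}=\frac{2^{O(Jh^{3/2})}}n.$$
As $h^{3/2}\le c^{3/2}\log n$, this is $o(1)$ for a sufficiently small $c$. The total number of samples is $O(n/2^h)$. ◀

## A Basic facts

▶ **Fact A.1** (Chernoff bound). *If $X$ is the average of $s$ independent random variables in $[0,b]$ and $\mu=\mathbb EX$, then*
$$\Pr[|X-\mu|>t]\le2\exp\Big(-\frac{st^2}{b(2\mu+t)}\Big).$$

▶ **Fact A.2** (Fejér polynomials). *Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$, and let $\phi_d(z)=(1-T_d(1-2z))/(2d^2z)$. Then $\phi_d$ is a polynomial of degree $d-1$ that satisfies (1), and its coefficients have total absolute value at most $6^d$.*

Indeed, for $z=\sin^2\vartheta$,
$$\phi_d(z)=\frac{\sin^2d\vartheta}{d^2\sin^2\vartheta}=1-\frac2{d^2}\sum_{0\le j,j'<d}\sin^2\big((j-j')\vartheta\big).$$
Together with $\sin^2j\vartheta\le j^2z$, this gives (1). The roots of $T_d(1-2z)$ are positive, so its coefficients alternate in sign, and their absolute values sum to $T_d(3)\le6^d$.

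▶ **Fact A.3** (Ehlich–Zeller and Rivlin–Cheney; see [21]). *Let $P$ be a real polynomial with $b_1\le P(j)\le b_2$ for all integers $0\le j\le h$. If $|P'(x)|\ge a$ for some $x\in[0,h]$, then $P$ has degree at least $\sqrt{ah/(a+b_2-b_1)}$.*

▶ **Fact A.4** (Wu and Yang [26]; stated in this form in [4, Section 2.1]). *Fix $0<\alpha<1/2$, and consider distributions over $[n]$ whose nonzero probabilities are all at least $1/n$. Distinguishing support size at most $\alpha n$ from support size at least $(1-\alpha)n$, with probability $2/3$, requires $\Omega(n/\log n)$ samples.*

## B From monotonicity to k-modality

We complete the upper bounds of Theorems 1.1 and 1.3. Let $\kappa=k+1$. Consider a partition of $[n]$ into $\kappa$ consecutive, possibly empty, intervals with alternating directions. In each interval take the heaviest subsequence that is monotone in its direction. Let $\mathrm{opt}_\kappa$ be the largest total weight obtainable in this way. The distance to $k$-modality is $1-\mathrm{opt}_\kappa$ (see [23, Observation 3.6]).

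For every $j\ge1$,
$$\mathrm{opt}_{j+2}\le\mathrm{opt}_j+2/j.\tag{11}$$
Indeed, a solution with $j+2$ pieces has at least $j/2$ disjoint pairs of adjacent pieces, and dropping the lightest pair preserves the alternation.

**Cells.** Partition $[n]$ into $O(\kappa/\epsilon)$ intervals, called *cells*. Each cell should have length at most $\lceil n/\kappa\rceil$, and should either be a single index or have weight at most $\epsilon/\kappa$.

In the uniform case we take cells of length $\Theta(\epsilon n/\kappa)$. In the distribution-free case we draw $O((\kappa/\epsilon)\log n)=o(n/\log n)$ samples. With high probability, every interval of weight more than $\epsilon/\kappa$ has empirical weight more than $\epsilon/(2\kappa)$. We partition greedily into single indices and intervals of empirical weight at most $\epsilon/(2\kappa)$, and then cut at the multiples of $\lceil n/\kappa\rceil$.

**Groups.** Divide the cells into *groups* of at most $W=O(1/\epsilon^2)$ consecutive cells, so that the number $g$ of boundaries between groups is at most $\epsilon\kappa$. Define $\mathrm{opt}'$ like $\mathrm{opt}_\kappa$, with two changes: the $\kappa$ intervals must be unions of cells, and monotonicity is required only within the intersection of each interval with each group.

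Moving the $k$ cut points of an optimal solution to cell boundaries loses weight at most $\epsilon$. In the other direction, each boundary between groups can be accommodated by two extra pieces. By (11),
$$\mathrm{opt}_\kappa-\epsilon\le\mathrm{opt}'\le\mathrm{opt}_{\kappa+2g}\le\mathrm{opt}_\kappa+2\epsilon.$$

Call a union of consecutive cells within one group a *candidate*. The two *values* of a candidate are the weights of its heaviest non-decreasing and non-increasing subsequences. Then $\mathrm{opt}'$ is a maximum of sums of values of distinct candidates. It therefore suffices to estimate all the values with total error $O(\epsilon)$.

**Estimating the values.** There are $N=O_\epsilon(\kappa)$ candidates, each of length at most $n'=W\lceil n/\kappa\rceil$. Every index lies in at most $W^2$ of them. Let $\epsilon'=\epsilon/W^2$.

Draw $s=n^{1-o(1)}$ fresh samples, and let $\hat p$ be their empirical distribution. By Fact A.1, with high probability $|\hat p(I)-p(I)|\le\epsilon'\max\{p(I),1/N\}$ for all candidates $I$.

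If $\hat p(I)<\epsilon/N$, estimate both values of $I$ by zero. Otherwise, run the algorithm for monotonicity on $\sigma$ and on $-\sigma$, using the samples that fall in $I$, and multiply the results by $\hat p(I)$. Given their number, these samples are independent draws from $p$ conditioned on $I$. By taking the median of constantly many runs and truncating to $[0,1]$, we ensure that the algorithm's error $\mathrm{err}_I$ has conditional expectation at most $\epsilon'$.

The error in a value of $I$ is at most
$$\hat p(I)\,\mathrm{err}_I+|\hat p(I)-p(I)|+\epsilon/N.$$
Since $\sum_Ip(I)\le W^2$, Markov's inequality shows that the total error is $O(\epsilon)$ with probability at least $0.9$.

Each run has $\Omega_\epsilon(s/\kappa)$ samples available for a sequence of length at most $n'$. In the distribution-free case we pad this sequence to length $n'$ with indices of weight zero. In the uniform case its length is already $\Theta_\epsilon(n/\kappa)$. Since $k\le n^{0.99}$, we have $\log(n/\kappa)=\Theta(\log n)$. Hence $s=O(n/\log n)$ suffices in the first case, and $s=n/2^{\Omega(\log^{2/3}n)}$ suffices in the second. Rescaling $\epsilon$ completes the proof. ◀

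## C The lower bounds

Both constructions consist of consecutive blocks, where all values in a block are smaller than all values in the next block. The following observation lets us treat monotonicity and $k$-modality together.

▶ **Observation C.1.** *In such a sequence, if the blocks have length at most $m$, then every $k$-modal subsequence becomes a chain after deleting at most $(k+1)m$ elements.*

Indeed, descents of the subsequence that lie in different blocks are separated by an ascent. So at most $k+1$ blocks contain a descent, and we delete these blocks.

**Proof of Theorem 1.2.** Choose an integer $m$ with $100/m<1/2-\epsilon$, and let $\alpha=1/m^2$. Let $\sigma$ consist of strictly decreasing blocks of length $m$, where the last block may be shorter. Given a distribution as in Fact A.4, obtain $p$ by applying a uniformly random permutation to its domain. Samples $(u,\sigma_u)$ can then be simulated from samples of the given distribution.

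Suppose that the support has size at most $\alpha n$. Each of its elements shares a block with another with probability at most $m\alpha=1/m$. Deleting all such elements leaves a chain. So with probability at least $0.99$, the distance to monotonicity, and hence to $k$-modality, is at most $100/m<1/2-\epsilon$.

Suppose instead that the support has size at least $(1-\alpha)n$. Then $\sum_u\max\{p_u-1/n,0\}\le\alpha$, so every set $A$ has weight at most $|A|/n+\alpha$. By Observation C.1, a $k$-modal subsequence has at most $\lceil n/m\rceil+(k+1)m$ elements. Both distances are therefore at least $1-1/m-\alpha-o(1)>1/2+\epsilon$.

Comparing the median of a constant number of estimates with $1/2$ distinguishes the two cases. The theorem follows from Fact A.4. ◀

For the uniform case we use the duality between approximate degree and bounded indistinguishability [6]. Below, $|x|$ denotes Hamming weight.

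▷ **Claim C.2.** Fix $0<\gamma<1/4$. For every large $h$ there are $D=\Omega_\gamma(\sqrt h)$ and distributions $\mathcal D^+,\mathcal D^-$ over $\{0,1\}^h$ that have the same marginal on every set of at most $D$ coordinates, and satisfy
$$\mathbb E_{\mathcal D^+}2^{-|x|}>1-2\gamma,\qquad\mathbb E_{\mathcal D^-}2^{-|x|}<2\gamma.$$

**Proof.** Suppose that a polynomial approximates $2^{-|x|}$ to within $1/2-\gamma$ on $\{0,1\}^h$. Symmetrization gives a univariate polynomial $P$, of no larger degree, with $|P(j)-2^{-j}|\le1/2-\gamma$ for $j=0,\dots,h$. Then $P(0)\ge1/2+\gamma$, while $P(j_0)\le1/2$ for $j_0=\lceil\log(1/\gamma)\rceil$. By Fact A.3 with $a=\gamma/j_0$, the degree is $\Omega_\gamma(\sqrt h)$.

Thus for some $D=\Omega_\gamma(\sqrt h)$, no polynomial of degree at most $D$ achieves this approximation. By linear programming duality, there is $\varphi:\{0,1\}^h\to\mathbb R$ that is orthogonal to all such polynomials, with $\sum_x|\varphi(x)|=1$ and $\sum_x\varphi(x)2^{-|x|}>1/2-\gamma$.

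Let $\mathcal D^+$ and $\mathcal D^-$ be twice the positive and negative parts of $\varphi$. By orthogonality, these are probability distributions with the same marginals on at most $D$ coordinates. The two expectations lie in $[0,1]$, and the first exceeds the second by more than $1-2\gamma$. ◁

**Proof of Theorem 1.3, lower bound.** Choose $\gamma>0$ with $2\gamma<1/2-\epsilon$. Let $h=\lceil C\log^{2/3}n\rceil$, where $C=C(\gamma)$ is so large that the number $D$ of Claim C.2 satisfies $Dh\ge2\log n$. Let $m=2^h$ and $Q=n^2$.

Divide $[n]$ into blocks of length $m$. The fewer than $m$ leftover indices receive fixed increasing values that are larger than all other values. For each sign, we generate the blocks independently as follows.

1. Draw $x$ from $\mathcal D^\pm$, and identify the indices of the block with the leaves of a complete binary tree of depth $h$.
2. At each node of depth $\ell-1$, for $\ell\in[h]$, draw an independent uniform $z\in\{0,\dots,Q-1\}$. Label its left edge by $z$ and its right edge by $z+(-1)^{x_\ell}\bmod Q$.
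3. The value of a leaf is the integer whose digits in base $Q$ are the number of the block, followed by the labels on the path from the root to the leaf.

With probability $1-O(1/n)$, no label wraps around modulo $Q$. In that case, at a node of depth $\ell-1$, the right subtree lies entirely above the left one if $x_\ell=0$, and entirely below it if $x_\ell=1$. By induction, the longest chain in the block has size $2^{h-|x|}$.

There are $n^{1-o(1)}$ independent blocks, so by Hoeffding's inequality, with high probability $\mathrm{lis}(p)$ is within $o(1)$ of $\mathbb E\,2^{-|x|}$. Since $(k+1)m=o(n)$, Observation C.1 shows that the distances to monotonicity and to $k$-modality differ by $o(1)$. Hence, with high probability, both distances are below $1/2-\epsilon$ for the sign $+$ and above $1/2+\epsilon$ for the sign $-$.

It remains to show that $s\le n/m^2$ samples cannot tell the signs apart. The probability that some block receives more than $D$ samples is at most
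$$n\,(sm/n)^{D+1}\le n\,2^{-hD}\le1/n.$$

Fix the sampled indices, and assume that no block has more than $D$ of them. Within a block, the paths to the sampled leaves use both edges of a node at fewer than $D$ nodes. At every other node at most one label is used, and that label is uniform regardless of $x$. So the distribution of the sampled values in the block depends on a fixed set of fewer than $D$ coordinates of $x$. By Claim C.2, it is the same for both signs.

The blocks are independent, so the two distributions of the entire sample are at total variation distance at most $1/n$. More than $n/m^2=n/2^{O(\log^{2/3}n)}$ samples are therefore necessary. ◀
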